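# The Market Path Complexity of Neural Regressions With Oversimulated Defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical simulation trains a neural network on $M$ costly market paths, each carrying $N$ cheap default scenarios. When the default indicators of $p$ clients are inputs of the network, the guarantee of Abbas-Turki, Crépey and Saadeddine asks for a number of market paths that grows at least linearly in $p$, however large $N$ is. We determine how far this can be improved in Cox models with $r$ common factors, bounded nonnegative loadings, and integrated factors in a fixed box $[1/A,A]^r$, $A\ge2$. We consider Lipschitz losses and ReLU networks of fixed width and depth (both at least two), with clipped output and unrestricted weights. For a fixed small excess risk $\epsilon$ and all large $p$, the minimax number of market paths is of order
$$\frac1{\epsilon^2}\Big(\frac pN+\Big(\frac{\log p}{\log\log p}\Big)^{r}\Big).$$
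Empirical risk minimization attains this order, and the lower bound holds for every learning rule. The proof shows that, after averaging over the defaults, the $p$ indicators act like polynomials of degree about $\log p/(2\log\log p)$ in the factors. For least squares with bounded labels, the bounds match up to a further factor $\log(1/\epsilon)$.

**Keywords:** hierarchical simulation, neural net regression, minimax lower bound, noise stability, X-valuation adjustment (XVA).

**Mathematics Subject Classification:** 91G40, 62G08, 62C20, 62M45, 68Q32.

## 1 Introduction

### 1.1 Financial Motivation

Each market path of an XVA computation requires the bank to reprice its whole book at every date. Once this is done, drawing client defaults along the path costs little. Abbas-Turki, Crépey, and Saadeddine (2023), hereafter ACS, exploit this asymmetry. They attach $N$ default scenarios to each of $M$ market paths and regress future cash flows on the market state and the default indicators.

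Their case study has eight clients, whereas a dealer bank has thousands. Every client adds an input to the network, hence a column of weights to its first layer. If those weights had to be paid for in market paths, the number of repricings would grow with the client base. We ask whether default scenarios can pay for them instead.

### 1.2 Contribution of the Paper

For a network with $d$ parameters, Theorem 2 and Corollary 1 of ACS guarantee excess risk $\epsilon$ once $M$ is of order
$$\frac d{\epsilon^2}\Big(\frac{b_1^2}N+b_2^2\Big),\tag{1}$$
up to a logarithm. Here $b_1$ and $b_2$ are sub-Gaussian constants of the default layer and of the market layer. With $p$ clients and $u$ units per layer, $d\ge up$. Thus $N$ reduces the variance in (1), but not the dimension.

We show that, in a Cox model with $r$ common factors, it reduces the dimension as well. Set
$$K_p=\Big\lfloor\frac{\log p}{2\log\log p}\Big\rfloor,\qquad D_p=\binom{K_p+r}{r}\sim\frac1{r!}\Big(\frac{\log p}{2\log\log p}\Big)^r .\tag{2}$$
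Consider clipped ReLU networks with $h\ge2$ hidden layers of $u\ge2$ units. Assume bounded nonnegative loadings, and integrated factors bounded away from $0$ and $\infty$. For fixed small $\epsilon$ and large $p$, Corollary 1 below identifies the minimax number of market paths as
$$\frac u{\epsilon^2}\Big(\frac{L_1^2\,p}N+L_2^2\,D_p\Big),\tag{3}$$
up to universal constants and a factor $h\log(2hu)$. Here $L_1$ and $L_2$ are Lipschitz constants of the loss before and after averaging over the inner noise of the label.

Independent simulation ($N=1$) therefore needs order $p$ market paths, while hierarchical simulation needs only order $D_p$. This gain is present even when the two layers contribute comparable variances. No learning rule and no value of $N$ can go below $D_p$, so the dependence on the number of clients cannot be removed.

The main step is Proposition 2. It approximates any network of the default indicators by a random network with $(1+o(1))D_p$ or fewer inputs in their place. It needs no bound on the weights and no assumption on the payoff.

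### 1.3 Related Literature

The closest work is ACS. Alfonsi, Lapeyre, and Lelong (2023) optimize the number of inner simulations in least squares Monte Carlo. They work in fixed dimension, with inner draws that share their regressors. Generalization bounds for hierarchical or reused samples are given by Filatrella, Thobaben, and Skoglund (2026) and by Birrell (2026). In the latter, as the cheap sample grows, the bounds are governed by the complexity of the class averaged over the cheap variable. Our task is to evaluate such a complexity when the cheap variable depends on the costly one.

Under independence, or close to it, uniform convergence on a product space is governed by the sections of the class (Coregliano and Malliaris 2024; Holzman, Moran, and Shlimovich 2026). A large portfolio is far from this regime, because its defaults reveal the factors to precision about $p^{-1/2}$. Proposition 1 shows what an argument by sections gives here, namely $p^{r/2}$.

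That noise limits capacity is a known principle. Bertero, Boccacci, and Pike (1982) count the resolvable degrees of freedom of a noisy Laplace transform. Hu et al. (2023) do the same for linear readouts under sampling noise. Fathollah Pour and Ashtiani (2022) add Gaussian noise between the layers of a network. Cornacchia and Massoulié (2026) obtain nearly dimension-free sample bounds for shallow networks on features clustered around a few latent variables. We know of no earlier determination of the order (3), nor of an earlier polylogarithmic bound for this problem.

Our proof borrows two tools. One is the noise stability theorem of Peres (2004), in the product form of Blais, O'Donnell, and Wimmer (2010). We apply it one layer at a time, as Chen, Santhanam, and Srinivasan (2018) do for threshold circuits. The other is the row reweighting theorem of Cohen et al. (2015).

### 1.4 Outline

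Section 2 describes the setup. Section 3 states the bounds and derives the best order of $N$. Section 4 constructs the two portfolios behind the lower bound. The upper bounds are proved in Appendix A.

**Remark 1.** The results are statistical. As in ACS, they concern near-minimizers of the empirical risk, and not the algorithm used to find them. Our nonasymptotic bound contains an additive term that is independent of $p$ but very large, so (3) is a growth rate rather than a numerical prescription. Nothing is gained when every client has its own factor in the market layer, as in the numerical model of ACS (see however Remark 2).

## 2 Neural Regression Setup

Probability and expectation are denoted by $\mathbb Q$ and $\mathbb E$. The letter $C$ denotes universal constants. Function classes are assumed pointwise measurable.

### 2.1 Market and Credit Model

Fix a pricing date $i$. Let $Y$ be the whole market path and $Y_i\in\mathbb R^q$ the market state at date $i$. Let $\Lambda=\Lambda(Y)\in\mathbb R_+^r$ collect $r$ common intensity factors, integrated up to date $i$ (cf. Duffie and Gârleanu 2001). The default indicators at that date are $X=X(Y)\in\{0,1\}^p$, where
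$$X_c(y)=\mathbf 1\{V_c\le\pi_c(\Lambda(y))\},\qquad \pi_c(\lambda)=1-\exp(-a_c^0-a_c\cdot\lambda).\tag{4}$$
The $V_c$ are i.i.d. uniform on $[0,1]$ and independent of $Y$. The coefficients satisfy $a^0_c\ge0$, $a_c\in\mathbb R_+^r$ and $0<|a_c|_1\le1$. We write $\bar p=\sum_c|a_c|_1\le p$, and $\mathbb E_V$ for expectation over $V$ alone.

The label $\xi$ is any real random variable. It may depend on the future of the market and on all default times.

### 2.2 Neural Net Parameterization

Fix $h,u\ge2$. Let $\mathcal{NN}_n$ be the set of ReLU networks with $n$ inputs, $h$ hidden layers of $u$ units, and an affine output clipped to $[0,1]$. Weights and biases are arbitrary real numbers. If $d_0$ is the number of parameters of $\mathcal{NN}_q$, then $\mathcal{NN}_{n+q}$ has
$$d(n)=d_0+un$$
parameters.

A ReLU network with $d$ parameters, $h+1$ layers and $hu+1$ units has VC dimension at most $Cd(h+1)\log(hu+1)$ (Bartlett et al. 2019, main upper bound). Feeding the threshold to the output unit extends this bound to the pseudo-dimension, which clipping does not increase. Hence
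$$\operatorname{Pdim}(\mathcal{NN}_{n+q})\le C\kappa\,d(n),\qquad\kappa=h\log(2hu).\tag{5}$$

### 2.3 Learning on Hierarchical Samples

The paths $Y^1,\dots,Y^M$ are i.i.d. copies of $Y$. Given these, the pairs $(X^{k,l},\xi^{k,l})$, for $k\le M$ and $l\le N$, are independent, with the law of $(X,\xi)$ given $Y=Y^k$. For a loss $\ell$, set
$$G(\varphi)=\mathbb E\,\ell(\varphi(X,Y_i),\xi),\qquad \hat G(\varphi)=\frac1{MN}\sum_{k,l}\ell(\varphi(X^{k,l},Y^k_i),\xi^{k,l}).$$
Let $\bar G(\varphi)=\mathbb E[\hat G(\varphi)\mid Y^1,\dots,Y^M]$. This is the training loss at $N=\infty$.

**Assumption 1.** The variable $\ell(0,\xi)$ is integrable. On $[0,1]$, the map $t\mapsto\ell(t,\xi)$ is $L(\xi)$-Lipschitz, with $\mathbb E L(\xi)^2\le L_1^2$. For all $(x,y)$, the map $t\mapsto\bar\ell(t,x,y)=\mathbb E[\ell(t,\xi)\mid X=x,Y=y]$ is $L_2$-Lipschitz.

For example, take the square loss and a label $\xi\ge0$ with $\mathbb E[\xi\mid X,Y]\le1$. Then $L_2=2$ and $L_1^2=4(1+\mathbb E\xi^2)$ are admissible. Rare defaults make $L_1$ large but leave $L_2$ unchanged.

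Subtracting $\ell(0,\xi)$ from the loss changes neither minimizers nor excess risks, so we normalize $\ell(0,\xi)=0$. Define
$$\mathcal R=\sup_{\varphi\in\mathcal{NN}_{p+q}}|\hat G(\varphi)-G(\varphi)|.$$
The *excess risk* of a function $\varphi$ is $G(\varphi)-\inf_{\mathcal{NN}_{p+q}}G$. Any $\epsilon_0$-minimizer of $\hat G$ over $\mathcal{NN}_{p+q}$ has excess risk at most $\epsilon_0+2\mathcal R$.

## 3 Market Path Complexity and its Analysis

### 3.1 Arbitrary Dependence on the Default State

We begin with a bound that ignores how the regression function uses the defaults.

**Proposition 1.** *Let $\Lambda\in[1/A,A]^r$ a.s. Let $\mathcal F$ be a class of $[0,1]$-valued functions of $(x,y_i)$ such that, for each $x$, the class $\{\varphi(x,\cdot):\varphi\in\mathcal F\}$ has pseudo-dimension at most $v_0$, where $v_0\ge1$. Under Assumption 1,*
$$\mathbb E\sup_{\mathcal F}|\bar G-G|\le CL_2\sqrt{\frac{v_0\,\lceil Ae^{A/2}\sqrt{\bar p}\,\rceil^r}{M}} .$$

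*Proof.* See Section A.1. ∎

The order $p^{r/2}$ is sharp in this generality (Remark 3). To improve on it, one must use the fact that a network sees the defaults only through $u$ weighted sums.

### 3.2 Replacing the Default Indicators by Polynomials

The conditional mean of a weighted sum of default indicators is an entire function of $\Lambda$. Up to factors exponential in $K$, its Taylor terms of degree $K$ are at most $\sqrt p/K!$ times the conditional standard deviation of the sum. This suggests that degrees much above $K_p$ are lost in the default noise. The difficulty is that the weights are arbitrary. The sums need not be close to Gaussian, and the later layers may amplify small errors without limit.

For $\delta\in(0,1)$ and $A>1$, define
$$\eta=\Big(\frac{\delta}{400hu}\Big)^{2h+4},\qquad J=\Big\lceil\frac{Ae^A}{\eta}\Big\rceil^r,\qquad p^\star=\binom{K+r}r+J,\tag{6}$$
where $K$ is the least nonnegative integer such that
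$$\sqrt{\bar p\,e^A}\;\frac{A^{K+1}}{(K+1)!}\le\eta.\tag{7}$$
Fix $(h,u,r,A,\delta)$. By Stirling's formula, for each $\varsigma>0$, (7) holds at $\lceil(1+\varsigma)K_p\rceil$ once $p$ is large. Hence
$$p^\star\le(1+o(1))D_p\quad\text{as }p\to\infty.\tag{8}$$
Moreover, $J$ is polynomial in $u/\delta$. So, for fixed $(h,r,A)$, we still have $p^\star=p^{o(1)}$ when $u/\delta=p^{o(1)}$.

Partition $[1/A,A]^r$ into $J$ equal cubes. Let $\chi(y)\in\mathbb R^{p^\star}$ list the monomials of degree at most $K$ and the indicators of these cubes, evaluated at $\Lambda(y)$.

**Proposition 2.** *For every $\varphi\in\mathcal{NN}_{p+q}$ there is a random network $\tilde\varphi_V\in\mathcal{NN}_{p^\star+q}$, whose parameters are functions of $V$, such that*
$$\mathbb E_V\big|\varphi(X(y),y_i)-\tilde\varphi_V(\chi(y),y_i)\big|\le\delta\qquad\text{whenever }\Lambda(y)\in[1/A,A]^r.$$

*Proof.* See Section A.2. ∎

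### 3.3 Statistical Convergence Analysis

In this subsection, $\delta$ and $A$ are such that $\mathbb Q(\Lambda\notin[1/A,A]^r)\le\delta$. Such an $A$ exists for any a.s. positive factors, for instance integrated CIR processes.

**Theorem 1.** *Under Assumption 1, for all $M,N\ge1$,*
$$\mathbb E\mathcal R\le CL_1\sqrt{\frac{\kappa\,d(p)}{MN}}+CL_2\sqrt{\frac{\kappa\,d(p^\star)}{M}}+4L_2\delta.\tag{9}$$
*If moreover $L(\xi)\le L_1$ a.s., then for every $t>0$, with probability at least $1-2e^{-t}$, $\mathcal R$ is at most the right-hand side of (9) plus $(L_1/\sqrt N+L_2)\sqrt{2t/M}$.*

*Proof.* See Section A.3. ∎

Least squares admits a faster rate. Let $\Pi=\mathbb E[\xi\mid X,Y_i]$ and $\psi(x)=x\log(2+1/x)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the law of $(X,Y_i)$.

**Theorem 2.** *Let $\xi\in[0,1]$, and let $\hat\varphi$ be an $\epsilon_0$-minimizer of the empirical square loss over $\mathcal{NN}_{p+q}$. Then*
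$$\mathbb E\|\hat\varphi-\Pi\|_2^2\le2\inf_{\mathcal{NN}_{p+q}}\|\varphi-\Pi\|_2^2+2\epsilon_0+C\Big[\psi\Big(\frac{\kappa\,d(p)}{MN}\Big)+\psi\Big(\frac{\kappa\,d(p^\star)}{M}\Big)+\delta\Big].$$

*Proof.* See Section A.4. ∎

### 3.4 Lower Bound and Choice of the Hierarchical Simulation Factor

A *learning rule* maps the sample $(Y^k,X^{k,l},\xi^{k,l})_{k,l}$ to a $[0,1]$-valued function $\hat\varphi$ of $(x,y_i)$, which need not be a network. The rule may be randomized. It may also be told the loss and the law of $(X,Y_i,\Lambda)$.

**Theorem 3.** *Let $q\ge r\ge1$. There is $p_0=p_0(r,u)$ such that the following holds for $p\ge p_0$. Let $0<40\epsilon\le L_2\le L_1$, and let $M,N\ge1$ satisfy*
$$M\le10^{-6}\,\frac u{\epsilon^2}\Big(\frac{L_1^2\,p}N+L_2^2D_p\Big).\tag{10}$$
*Then every learning rule has expected excess risk larger than $\epsilon$ on some model (4) with $\Lambda\in[1,2]^r$, $\xi\in\{0,1\}$, and a loss proportional to $|t-\xi|$ that satisfies Assumption 1.*

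*If these conditions hold with $L_1=L_2=1$, then for every rule there is also such a model on which*
$$\mathbb E\|\hat\varphi-\Pi\|_2^2>2\inf_{\mathcal{NN}_{p+q}}\|\varphi-\Pi\|_2^2+\epsilon^2.\tag{11}$$

*Proof.* See Section 4. ∎

Consider all models (4) with $\Lambda\in[1/A,A]^r$, together with all labels and losses satisfying Assumption 1. Let $M^\star$ be the least $M$ for which some rule has expected excess risk at most $\epsilon$ on all of them.

**Corollary 1.** *Let $q\ge r\ge1$, $A\ge2$ and $0<40\epsilon\le L_2\le L_1$. For all $p$ above a threshold depending only on $(r,q,h,u,A,\epsilon/L_2)$, and all $N\ge1$,*
$$10^{-6}\ \le\ \frac{M^\star}{u\,\epsilon^{-2}\big(L_1^2p/N+L_2^2D_p\big)}\ \le\ Ch\log(2hu).$$
*Approximate empirical risk minimization attains the upper bound.*

*For least squares with $\xi\in[0,1]$ and $\epsilon\le1/40$, define $M^\star$ through the negation of (11). The same bounds then hold with $L_1=L_2=1$ and an extra factor $\log(1/\epsilon)$ on the right.*

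*Proof.* The lower bounds are Theorem 3. For the upper bound, take $\epsilon_0=\epsilon/4$ and $\delta=\epsilon/(32L_2)$. For large $p$ we have $d(p)\le2up$ and, by (8), $d(p^\star)\le2uD_p$. Now apply (9). For least squares, apply Theorem 2 with $\epsilon_0$ and $\delta$ small multiples of $\epsilon^2$. ∎

As in ACS, let a market path cost $P\ge1$ times as much as a default scenario. With $M$ given by (3), the budget $M(P+N)$ is minimized at
$$N=\frac{L_1}{L_2}\sqrt{\frac{P\,p}{D_p}},\qquad\text{where it equals}\qquad\frac u{\epsilon^2}\big(L_1\sqrt p+L_2\sqrt{PD_p}\big)^2 .$$
This has the form of the square-root rule in Proposition 1 of ACS, with an additional factor $\sqrt{p/D_p}$. For instance, let $L_1=L_2$ and $P=p/D_p$. The choice $N=\sqrt P$ then exceeds the optimal budget by a factor of order $\sqrt P$, and the choice $N=1$ by a factor of order $P$.

**Remark 2.** Clients may also have idiosyncratic stochastic intensities, independent of $(Y,V)$, provided these are simulated in the inner layer. They make the $a_c^0$ random and may supply further inputs to the network. Conditionally on them, those inputs only shift the first-layer biases, and Proposition 2 is uniform in the biases and in the $a^0_c$. The proof of Theorem 1 therefore applies, with $\bar\ell$ also conditioned on these intensities. The additional weights enter $d(p)$ but not $d(p^\star)$.

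## 4 Two Hard Portfolios

This section proves Theorem 3. In both portfolios $a_c^0=0$, and $Y_i$ is $\Lambda$ padded with zeros. We write $\bar u=\lfloor u/2\rfloor\ge u/3$.

### 4.1 Preliminaries

We use the Varshamov–Gilbert bound, which follows from greedy packing and Hoeffding's inequality. It states that $\{-1,1\}^{n_0}$ contains at least $e^{n_0/8}$ words, any two of which differ in at least $n_0/4$ positions. We call such a set a *code*.

**Lemma 1.** *Suppose that $\Lambda_1$ takes its values in $\bar u$ disjoint compact intervals, and let $f_1,\dots,f_{\bar u}$ be affine functions of $x$. There is $\varphi\in\mathcal{NN}_{p+q}$ that equals $f_j(x)$, clipped to $[0,1]$, when $\Lambda_1$ lies in the $j$-th interval. Moreover, $\frac12+\gamma(\varphi-\frac12)\in\mathcal{NN}_{p+q}$ for all $\gamma\in[0,1]$.*

*Proof.* Number the intervals from left to right. Choose $t_j$ strictly below the $j$-th interval and strictly above the earlier ones. Put $f_0=0$. As $x$ ranges over a finite set, for large $H$ the function
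$$f=\sum_{j\le\bar u}\Big[\big(H(\Lambda_1-t_j)+f_j(x)-f_{j-1}(x)\big)^+-\big(H(\Lambda_1-t_j)\big)^+\Big]$$
equals $f_j(x)$ on the $j$-th interval. It uses $2\bar u\le u$ units. The second layer computes $f^+$ and $(f-1)^+$, and later layers copy these two numbers. The output applies the required affine map to their difference. ∎

**Lemma 2.** *Fix the law of $(X,Y_i)$, a class $\mathcal F$ of $[0,1]$-valued functions, $\gamma\in(0,1]$ and $n_0\ge23$. Let $\Omega$ be a finite set of at least $e^{n_0/8}$ binary functions of $(x,y_i)$, at mutual $L^1$ distance at least $1/8$. To each $\omega\in\Omega$ associate a model with $\xi\in\{0,1\}$ and $\Pi=\frac12+\gamma(\omega-\frac12)$. Assume that, for each $\omega$:*

*(a) some $\varphi_\omega\in\mathcal F$ satisfies $\|\varphi_\omega-\omega\|_1\le10^{-4}$ and $\frac12+\gamma(\varphi_\omega-\frac12)\in\mathcal F$;*

*(b) the Kullback–Leibler divergence of the law of the sample from a fixed reference law is at most $n_0/32$.*

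*Then, for every rule, the expected excess risk over $\mathcal F$ for the loss $b|t-\xi|$, $b>0$, exceeds $b\gamma/40$ for some $\omega$. Likewise, $\mathbb E\|\hat\varphi-\Pi\|_2^2-2\inf_{\mathcal F}\|\varphi-\Pi\|_2^2$ exceeds $(\gamma/40)^2$ for some $\omega$.*

*Proof.* By Fano's inequality, any decoder of a uniformly drawn $\omega$ errs with probability at least
$$1-\frac{n_0/32+\log2}{n_0/8}\ge\frac12.$$
Apply this to the decoder that rounds an estimator $\hat\omega$ to the nearest element of $\Omega$. It follows that $\mathbb E\|\hat\omega-\omega\|_1\ge1/32$ for some $\omega$.

For $t\in[0,1]$ we have $|t-\xi|=\xi+t(1-2\xi)$, so that $G(\varphi)-G(\omega)=b\gamma\|\varphi-\omega\|_1$. Taking $\hat\omega=\hat\varphi$ gives an expected excess risk of at least $b\gamma(1/32-10^{-4})>b\gamma/40$.

For the second claim, take $\hat\omega=\frac12+(\hat\varphi-\frac12)/\gamma$. The quantity in question is then at least $\gamma^2(32^{-2}-2\cdot10^{-4})>(\gamma/40)^2$. ∎

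In both applications, the reference law is that of the sample with $\gamma=0$. Each independently drawn label contributes at most $\gamma^2$ to the divergence, since $\gamma^2$ is the $\chi^2$ divergence of a Bernoulli$(\frac12\pm\frac\gamma2)$ law from the fair one.

### 4.2 A Heterogeneous Portfolio With Market Noise

Let $K=K_p\ge2$. For each $\alpha\in\mathbb N^r$ with $1\le|\alpha|_1\le K$, create a group of at least $\lfloor p/D_p\rfloor$ clients with loading $\alpha/K$. Put $z_n=e^{-\Lambda_n/K}$ for $n\le r$. Given $\Lambda$, the survival frequency $\hat z^\alpha$ of group $\alpha$ has mean $z^\alpha=\prod_nz_n^{\alpha_n}$ and variance at most $D_p/p$.

For a polynomial $F(z)=\sum_\alpha F_\alpha z^\alpha$ of degree at most $K$, write $[F]=\sum_\alpha|F_\alpha|$. This norm is submultiplicative. With $\hat z^0=1$, the statistic $\hat F=\sum_\alpha F_\alpha\hat z^\alpha$ is affine in $X$, and
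$$\mathbb E[\hat F\mid\Lambda]=F(z),\qquad\operatorname{Var}(\hat F\mid\Lambda)\le[F]^2D_p/p.\tag{12}$$

**The factor law.** Let $\Delta=1/(6\bar uK^2)$ and $\zeta_j=e^{-2/K}+2(j-1)K\Delta$. Let $z$ be uniform on the $n_0=\bar uD_p$ points
$$z_{j,\beta}=\zeta_j(1,\dots,1)+\Delta\beta,\qquad j\le\bar u,\quad\beta\in\mathbb N^r,\quad|\beta|_1\le K.$$
Since $2\bar uK\Delta=1/(3K)\le e^{-1/K}-e^{-2/K}$, we have $\Lambda\in[1,2]^r$. Different values of $j$ place $\Lambda_1$ in disjoint intervals.

**Interpolation.** Fix $j$. Set $t_n=(z_n-\zeta_j)/\Delta$ for $1\le n\le r$, and set $t_0=K-\sum_{n\ge1}t_n$ and $\beta_0=K-|\beta|_1$. The polynomial
$$F_{j,\beta}(z)=\prod_{n=0}^r\binom{t_n}{\beta_n}$$
has degree $K$ and equals $1$ at $z_{j,\beta}$. It vanishes at every other $z_{j,\beta'}$, because then $\beta'_n<\beta_n$ for some $n\in\{0,\dots,r\}$.

This polynomial is $1/\prod_n\beta_n!$ times a product of $K$ affine factors, each of norm at most $3r/\Delta$. The multinomial theorem and $K!\ge(K/e)^K$ give
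$$\sum_\beta[F_{j,\beta}]\le\Big(\frac{3r}\Delta\Big)^K\frac{(r+1)^K}{K!}\le\big(18e\,r(r+1)\bar uK\big)^K.$$
For large $p$, this is at most $(\frac12\log p)^K\le2^{-K}\sqrt p$, by (2).

**The models.** For each word $\sigma$ of a code of length $n_0$, let $\omega=\mathbf 1\{\sigma_{j,\beta}=1\}$ at the point $z_{j,\beta}$. These functions are at mutual $L^1$ distance at least $1/4$.

Apply Lemma 1 with $f_j=2\hat F_j$, where $F_j=\sum_\beta\sigma_{j,\beta}F_{j,\beta}$. The resulting network equals $\omega$ whenever $|\hat F_j-F_j(z)|\le1/2$ for the current value of $j$. By (12) and Chebyshev's inequality, this fails with probability at most $4^{1-K}D_p$. As $D_p\le(K+1)^r$, this tends to zero, so condition (a) of Lemma 2 holds for large $p$.

Let the label belong to the market path. That is, $Y=(Y_i,\xi)$, where $\xi$ is a future market move with conditional law Bernoulli$(\frac12+\gamma(\omega-\frac12))$. The conditional law of the defaults does not depend on $\omega$. The divergence of the sample is therefore at most $M\gamma^2$, whatever $N$.

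Take $b=L_2$ and $\gamma=40\epsilon/L_2$, so that Assumption 1 holds. Lemma 2 gives the conclusions of Theorem 3 whenever
$$M\le\frac{\bar uD_pL_2^2}{51200\,\epsilon^2}.\tag{13}$$

**Remark 3.** The same argument shows that the order $p^{r/2}$ in Proposition 1 is sharp. Split the clients into $r$ nearly equal groups, each with unit loading on one factor. Let $\Lambda$ be uniform on a grid of $[1,2]^r$ with mesh $C_r/\sqrt p$. For $C_r$ large, Chebyshev's inequality shows that $\Lambda$ can be read from $X$ with error probability at most $10^{-4}$. Lemma 2 then applies to the class of all $[0,1]$-valued functions of $x$, for which $v_0=1$, with $n_0$ of order $p^{r/2}$.

### 4.3 A Homogeneous Portfolio With Inner Noise

Let all loadings equal $(1,0,\dots,0)$. Let $\Lambda$ be uniform on $\bar u$ points $\lambda^1,\dots,\lambda^{\bar u}$ of $[1,2]^r$ with distinct first coordinates. For each word $(w_{j,c})$ of a code of length $n_0=\bar up$, set
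$$\omega(x,\lambda^j)=\mathbf 1\Big\{\sum_cw_{j,c}\big(x_c-\mathbb E[X_c\mid\Lambda=\lambda^j]\big)>0\Big\}.$$
Applying Lemma 1 to large multiples of these sums represents $\omega$ exactly.

To check the separation, fix $j$ and take two words that differ at a fraction $\theta$ of the positions $(j,c)$. Given $\Lambda=\lambda^j$, the two sums are $U_1+U_2$ and $U_1-U_2$. Here $U_1$ and $U_2$ are independent, and collect the positions of agreement and of disagreement. The two functions differ when $|U_2|>|U_1|$.

Along any sequence with $p\to\infty$ and $\theta\to\theta_0$, the central limit theorem shows that the probability of this event tends to $\frac2\pi\arcsin\sqrt{\theta_0}\ge\frac2\pi\theta_0$. By compactness, it is at least $\frac2\pi\theta-o(1)$, uniformly in the words. The average of $\theta$ over $j$ is at least $1/4$. So the mutual distances are at least $\frac1{2\pi}-o(1)$, which exceeds $\frac18$ for large $p$.

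Now let $Y=Y_i$, and draw the label afresh in each inner scenario, with conditional law Bernoulli$(\frac12+\gamma(\omega-\frac12))$. The divergence of the sample is at most $MN\gamma^2$. Take $b=L_1$ and $\gamma=40\epsilon/L_1$. Then $\bar\ell$ has slope $\pm40\epsilon$, so Assumption 1 holds. Lemma 2 applies whenever
$$MN\le\frac{\bar u\,p\,L_1^2}{51200\,\epsilon^2}.\tag{14}$$
Condition (10) implies (13) or (14). This proves Theorem 3. ∎

### 4.4 Conclusion

In a factor model with many clients, default scenarios pay for almost all the weights attached to the default indicators. About $D_p$ degrees of freedom per unit of the first layer must still be paid for in market paths, and the portfolio of Section 4.2 shows that this is unavoidable.

Two quantitative questions remain open. One is the factor $h\log(2hu)$ between the bounds of Corollary 1. The other is whether the term $J$ in (6) can be reduced enough for Theorem 1 to be numerically useful at realistic portfolio sizes.

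## A Technical Proofs

We first record a standard lemma. Part (b) uses the offset symmetrization of Liang, Rakhlin, and Sridharan (2015).

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be independent, with empirical measure $\mathsf P_n$, and let $\bar{\mathsf P}_n=\mathbb E\mathsf P_n$. Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $v$, where $v\ge1$. Given a function $e$, write $e_f(z)=e(f(z),z)$.*

*(a) If $e(0,z)=0$ and $e(\cdot,z)$ is $L(z)$-Lipschitz, then*
$$\mathbb E\sup_f|(\mathsf P_n-\bar{\mathsf P}_n)e_f|\le C\sqrt{v\,\bar{\mathsf P}_nL^2/n}.$$

*(b) If $|e|\le2$ and $e(\cdot,z)$ is $3$-Lipschitz, then*
$$\mathbb E\sup_f\big[(\bar{\mathsf P}_n-\mathsf P_n)e_f-\tfrac1{20}\bar{\mathsf P}_ne_f^2\big]\le C\psi(v/n).$$

*Proof.* For any probability measure and any $s\in(0,1]$, the class $\mathcal F$ has an $s$-net in $L^2$ of size at most $(2/s)^{Cv}$ (van der Vaart and Wellner 1996, Theorem 2.6.7).

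(a) Symmetrize, and use this covering bound for the measure proportional to $L^2\mathsf P_n$. Dudley's entropy integral bounds the conditional Rademacher average by $C\sqrt{v\,\mathsf P_nL^2/n}$. Jensen's inequality concludes.

(b) Put $b_f=e_f-e_f^2/40$, so that $b_f^2\le2e_f^2$. The bracket equals
$$(\bar{\mathsf P}_n-\mathsf P_n)b_f-\tfrac1{40}(\bar{\mathsf P}_n+\mathsf P_n)e_f^2\ \le\ (\bar{\mathsf P}_n-\mathsf P_n)b_f-\tfrac1{80}(\bar{\mathsf P}_n+\mathsf P_n)b_f^2 .$$
Introducing a ghost sample and random signs $\sigma_j$ bounds its expected supremum by
$$\frac2n\,\mathbb E\sup_f\sum_j\big[\sigma_jb_f(Z_j)-b_f(Z_j)^2/80\big].$$
Passing to a net of radius $\min(1,v/n)$ in $L^2(\mathsf P_n)$ changes this by at most $Cv/n$. For every real $b$, we have $\mathbb E\exp\{(\sigma_jb-b^2/80)/40\}\le1$. Hence the expected maximum of the sums over the net is at most $40$ times the logarithm of its size. ∎

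We also need two elementary estimates. Put $\nu_c=e^{-A-a_c^0}|a_c|_1$. For $\lambda,\lambda'\in[1/A,A]^r$,
$$\nu_c\le\min\big(\pi_c(\lambda),1-\pi_c(\lambda)\big),\qquad|\pi_c(\lambda)-\pi_c(\lambda')|\le e^A\nu_c|\lambda-\lambda'|_\infty.\tag{15}$$
Indeed, $1-\pi_c\ge e^{-A-a_c^0}$, and $\pi_c\ge1-e^{-|a_c|_1/A}\ge|a_c|_1/(2A)\ge\nu_c$. The second inequality follows from the mean value theorem.

### A.1 Proof of Proposition 1

Let $Q_\lambda$ be the law of $X$ given $\Lambda=\lambda$. The difference $\bar G(\varphi)-G(\varphi)$ is the sum over $x$ of the centered empirical means of
$$y\mapsto Q_{\Lambda(y)}(x)\,\bar\ell(\varphi(x,y_i),x,y).$$
Applying Lemma 3(a) for each $x$ gives
$$\mathbb E\sup_{\mathcal F}|\bar G-G|\le CL_2\sqrt{v_0/M}\ \sum_x\big(\mathbb E\,Q_\Lambda(x)^2\big)^{1/2}.$$

Split the box into $J'=\lceil Ae^{A/2}\sqrt{\bar p}\,\rceil^r$ equal cubes with centers $\lambda^j$. For $\lambda$ in the $j$-th cube, (15) gives $\sum_c(\pi_c(\lambda)-\pi_c(\lambda^j))^2/\nu_c\le1$. Since $\pi_c(1-\pi_c)\ge\nu_c/2$,
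$$\sum_x\frac{Q_\lambda(x)^2}{Q_{\lambda^j}(x)}=\prod_c\Big(1+\frac{(\pi_c(\lambda)-\pi_c(\lambda^j))^2}{\pi_c(\lambda^j)(1-\pi_c(\lambda^j))}\Big)\le e^2 .$$
Let $\bar Q$ be the average of the $Q_{\lambda^j}$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_x\big(\mathbb E\,Q_\Lambda(x)^2\big)^{1/2}\Big)^2\le\mathbb E\sum_x\frac{Q_\Lambda(x)^2}{\bar Q(x)}\le e^2J'.\qquad∎$$

### A.2 Proof of Proposition 2

We will hide the clients whose thresholds $V_c$ are close to their default probabilities. Lemma 4 shows that the other clients almost determine the activation pattern of the network. Given those clients, the first-layer sums therefore lie in one convex set with high probability. Lemma 5 shows that this set contains every point close to the conditional mean of the sums. It then remains to find such a point that is linear in $\chi(y)$.

The *pattern* of a ReLU network at an input records which of its preactivations, including the unclipped output, are positive.

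**Lemma 4.** *Let $X\in\{0,1\}^p$ have independent coordinates, and let $m\ge2$ be an integer. Given $X$, erase the coordinates independently, the $c$-th with a probability that depends only on $(c,X_c)$ and is at most $m^{-(h+1)}$. For any given ReLU network with $h$ hidden layers of $u$ units, the pattern at $X$ can be guessed from the partly erased vector with error probability at most $(hu+1)/\sqrt m$.*

*Proof.* We first recall Peres's argument. Let $f$ be an affine threshold function with values $\pm1$. Let $\hat X$ be obtained from $X$ by resampling each coordinate independently with probability $1/m$. Then
$$\mathbb Q\big(f(X)\ne f(\hat X)\big)\le m^{-1/2}.\tag{16}$$
To see this, draw independent copies $X^+,X^-$ of $X$, and assign the coordinates independently and uniformly to $m$ blocks. For $\sigma\in\{\pm1\}^m$, let $X_\sigma$ take its $j$-th block from $X^{\sigma_j}$. If $\sigma$ is uniform and $\sigma'$ differs from it at one uniform position, then $(X_\sigma,X_{\sigma'})$ has the law of $(X,\hat X)$.

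Given the copies and the blocks, $\sigma\mapsto f(X_\sigma)$ is a threshold function, so it is monotone in each coordinate. Flipping $\sigma_j$ thus changes it with probability $|\mathbb E_\sigma[\sigma_jf(X_\sigma)]|$. By the Bessel and Cauchy–Schwarz inequalities, these $m$ numbers sum to at most $\sqrt m$. This proves (16).

By erasing further coordinates, the guesser can make every erasure probability equal to $m^{-(h+1)}$. The erased set $I_{h+1}$ is then independent of $X$. The guesser completes it to a chain
$$\{1,\dots,p\}=I_0\supset I_1\supset\dots\supset I_{h+1},$$
independent of $X$, in which $I_j$ keeps each element of $I_{j-1}$ independently with probability $1/m$. Let $\hat X^j$ agree with $X$ outside $I_j$ and be freshly sampled on $I_j$. All these vectors are available to the guesser.

The guess is built layer by layer. Once layers $1,\dots,j-1$ have been guessed, replace each of their units by the identity or by zero, according to the guess. The preactivations of layer $j$ become affine functions of the input. Guess their signs by evaluating them at $\hat X^j$.

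These affine functions are determined by $I_1,\dots,I_{j-1}$, the earlier fresh samples, and the coordinates of $X$ outside $I_{j-1}$. Given these data, the coordinates of $X$ in $I_{j-1}$ keep their product law, and $\hat X^j$ resamples each of them with probability $1/m$. By (16), each sign differs between $X$ and $\hat X^j$ with probability at most $m^{-1/2}$. If none of the $hu+1$ signs differs, the guess is correct, by induction on $j$. ∎

**Lemma 5.** *Let $Z=z_0+\sum_{c\in I}W_cB_c\in\mathbb R^u$, where the $B_c$ are independent Bernoulli variables with parameters in $[1/4,3/4]$. Put $\Sigma_I=\sum_{c\in I}W_cW_c^\top$. Let $\mathcal C$ be a convex set with $\mathbb Q(Z\notin\mathcal C)<1/64$. Then $\mathcal C$ contains every point $S$ such that*
$$|v^\top(\mathbb EZ-S)|\le\tfrac1{16}(v^\top\Sigma_Iv)^{1/2}\quad\text{for all }v\in\mathbb R^u.\tag{17}$$

*Proof.* Both $Z$ and $S$ lie in the affine space $\mathbb EZ+\operatorname{range}\Sigma_I$. If this space is a point, the claim is clear. Otherwise suppose that $S\notin\mathcal C$. Separation within this space gives $v$ with $v^\top\Sigma_Iv=1$ and $v^\top z\le v^\top S$ for every $z\in\mathcal C$ in the space.

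Let $U=v^\top(Z-\mathbb EZ)$. Each $B_c$ has variance $s_c\in[3/16,1/4]$ and fourth cumulant $s_c(1-6s_c)<0$. Hence $3/16\le\mathbb EU^2\le1/4$ and $\mathbb EU^4\le3(\mathbb EU^2)^2$. Hölder's inequality gives
$$\mathbb E|U|\ge\frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}\ge\frac14.$$
As $U$ is centered,
$$\tfrac18\le\mathbb EU^+\le\tfrac1{16}+\tfrac12\,\mathbb Q(U>\tfrac1{16})^{1/2}.$$
So $U>1/16$ with probability at least $1/64$. On this event $v^\top Z>v^\top S$ by (17), hence $Z\notin\mathcal C$. This is a contradiction. ∎

We finally quote Theorem 2 of Cohen et al. (2015). For any vectors $z_1,\dots,z_p\in\mathbb R^u$ and numbers $\upsilon_1,\dots,\upsilon_p>0$, there exist $t_1,\dots,t_p\in[0,1]$ such that
$$t_c^2\,z_c^\top\Sigma^\dagger z_c\le\upsilon_c\ \text{ for all }c,\qquad\sum_{c:\,t_c\ne1}\upsilon_c\le u,\tag{18}$$
where $\Sigma=\sum_ct_c^2z_cz_c^\top$ and $\Sigma^\dagger$ is its pseudo-inverse.

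**Step 1: parameters and reweighting.** Set
$$m=\Big\lceil\Big(\frac{390hu}\delta\Big)^2\Big\rceil,\quad\rho=m^{-(h+1)},\quad\rho_c=\rho\nu_c,\quad\tau=\frac\eta\rho,\quad\vartheta=\frac\delta{12u}.$$
Since $m\le(400hu/\delta)^2$, (6) gives $\tau\le(\delta/(400hu))^2\le1/4$.

Let $W_c\in\mathbb R^u$ be the first-layer weights of $\varphi$ attached to $x_c$. Then $\varphi$ depends on $x$ only through $Wx=\sum_cW_cx_c$. Apply (18) with $z_c=\sqrt{\rho_c}\,W_c$ and $\upsilon_c=\vartheta\rho_c$. Put $T=\{c:t_c=1\}$ and $g_c=t_c(\Sigma^\dagger)^{1/2}W_c$. The matrix $\sum_c\rho_cg_cg_c^\top$ is the orthogonal projection onto the range of $\Sigma$, and
$$t_cW_c=\Sigma^{1/2}g_c,\qquad|g_c|^2\le\vartheta,\qquad\sum_c\rho_c|g_c|^2\le u,\qquad\sum_{c\notin T}\rho_c\le\frac u\vartheta.\tag{19}$$

**Step 2: the random network.** Let $\tilde\pi_c$ be the Taylor polynomial of $\pi_c$ of degree $K$ at the origin. On the box,
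$$|\pi_c-\tilde\pi_c|\le e^{-a_c^0}|a_c|_1\frac{A^{K+1}}{(K+1)!}.$$
Hence, by (7),
$$\sum_c\frac{(\pi_c(\lambda)-\tilde\pi_c(\lambda))^2}{\rho_c}\le\frac{\eta^2}\rho\le\tau^2.\tag{20}$$

Let $\lambda^j$ be the center of the $j$-th of the $J$ cubes, and set
$$I^j=\{c:|V_c-\pi_c(\lambda^j)|\le\rho_c/2\}.$$
By (15), these windows lie inside $[0,1]$. So the events $\{c\in I^j\}$ are independent across $c$, with probabilities $\rho_c$. Define
$$S_j=\sum_{c\notin I^j}W_c\mathbf 1\{V_c\le\pi_c(\lambda^j)\}+\frac12\sum_{c\in I^j}W_c-\sum_{c\in T}W_c\pi_c(\lambda^j),$$
$$S(\lambda)=\sum_jS_j\,\mathbf 1\{\lambda\in\text{cube }j\}+\sum_{c\in T}W_c\tilde\pi_c(\lambda).$$
The polynomial part is the same on all cubes. Thus $S(\Lambda(y))$ is linear in $\chi(y)$, with coefficients that depend on $V$. Replacing $Wx$ by $S$ in $\varphi$ defines $\tilde\varphi_V\in\mathcal{NN}_{p^\star+q}$.

**Step 3: $S$ is close to a conditional mean.** Fix $y$ with $\lambda=\Lambda(y)$ in cube $j$. Write $I=I^j$, $X=X(y)$ and $S=S(\lambda)$. Put
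$$\varepsilon_c=\frac{\pi_c(\lambda)-\pi_c(\lambda^j)}{\rho_c}.$$
The cubes have side at most $\eta e^{-A}$, so $|\varepsilon_c|\le\tau\le1/4$ by (15). In particular, $X_c=\mathbf 1\{V_c\le\pi_c(\lambda^j)\}$ for $c\notin I$.

Let $\mathcal G$ be generated by $I$ and $(X_c)_{c\notin I}$. Then $S$ is $\mathcal G$-measurable. Given $\mathcal G$, the $X_c$ with $c\in I$ are independent Bernoulli$(\frac12+\varepsilon_c)$ variables. Consequently,
$$\mathbb E[WX\mid\mathcal G]-S=\sum_{c\in I\setminus T}\varepsilon_cW_c+\Sigma^{1/2}\zeta+\sum_{c\in T}\big(\pi_c(\lambda)-\tilde\pi_c(\lambda)\big)W_c,\tag{21}$$
where $\zeta=\sum_{c\in T}(\mathbf 1_{c\in I}-\rho_c)\,\varepsilon_cg_c$.

By (19), the squared Frobenius norm of $\sum_c(\mathbf 1_{c\in I}-\rho_c)g_cg_c^\top$ has mean at most $\sum_c\rho_c|g_c|^4\le u\vartheta$. So this norm is at most $1/2$, outside an event of probability at most $4u\vartheta=\delta/3$. In that case
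$$\Sigma_I:=\sum_{c\in I}W_cW_c^\top\ \succeq\ \Sigma^{1/2}\Big(\sum_{c\in I}g_cg_c^\top\Big)\Sigma^{1/2}\ \succeq\ \tfrac12\Sigma .$$

Apply the Cauchy–Schwarz inequality to each term of (21). For the last one, use (20) and $\sum_{c\in T}\rho_cW_cW_c^\top\preceq\Sigma$. When $\Sigma_I\succeq\Sigma/2$, we obtain, for all $v$,
$$|v^\top(\mathbb E[WX\mid\mathcal G]-S)|\le\Gamma\,(v^\top\Sigma_Iv)^{1/2},\qquad\Gamma=\tau\sqrt{|I\setminus T|}+\sqrt2\,|\zeta|+\sqrt2\,\tau.$$
By (19), $\mathbb E|I\setminus T|\le u/\vartheta$ and $\mathbb E|\zeta|^2\le\tau^2u$. Hence $\mathbb E\Gamma\le4\tau\sqrt{u/\vartheta}$, and
$$\mathbb Q(\Gamma>1/16)\le64\,\tau u\sqrt{12/\delta}\le\delta/3 .$$
Thus (17) holds for the conditional law of $Z=WX$, outside a $\mathcal G$-measurable event of probability at most $2\delta/3$.

**Step 4: $S$ and $WX$ have the same pattern.** Fix $s\in(0,1)$. Freeze the input $y_i$, and subtract $s$ from the unclipped output of $\varphi$. The pattern of the resulting network is a function of $z=Wx\in\mathbb R^u$. The set of $z$ with a given pattern is convex, since on it every preactivation is a fixed affine function of $z$, and the set is cut out by the signs of these functions. Call these sets *cells*.

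The information in $\mathcal G$ is $X$ with the coordinates in $I$ erased. The pairs $(X_c,\mathbf 1_{c\in I})$ are independent and, by (15),
$$\mathbb Q(c\in I\mid X_c)\le\frac{\rho_c}{\min(\pi_c(\lambda),1-\pi_c(\lambda))}\le\rho .$$
Let $\mathcal C$ be the cell most likely to contain $WX$ given $\mathcal G$. No randomized guess does better, so Lemma 4 yields
$$\mathbb Q(WX\notin\mathcal C)\le\frac{2hu}{\sqrt m}\le\frac\delta{195}.$$
By Markov's inequality, $\mathbb Q(WX\notin\mathcal C\mid\mathcal G)<1/64$ outside an event of probability at most $64\delta/195$. When this and (17) both hold, Lemma 5 gives $S\in\mathcal C$.

Therefore $WX$ and $S$ lie in the same cell, except with probability at most $65\delta/195+2\delta/3=\delta$. In particular,
$$\mathbb E_V\big|\mathbf 1\{\varphi(X(y),y_i)>s\}-\mathbf 1\{\tilde\varphi_V(\chi(y),y_i)>s\}\big|\le\delta .$$
The network $\tilde\varphi_V$ depends on neither $s$ nor $y$. Integrating over $s\in(0,1)$ completes the proof. ∎

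### A.3 Proof of Theorem 1

We have $\mathcal R\le\sup|\hat G-\bar G|+\sup|\bar G-G|$.

Given the market paths, the $MN$ observations are independent. Lemma 3(a), (5) and Jensen's inequality give
$$\mathbb E\sup|\hat G-\bar G|\le CL_1\sqrt{\frac{\kappa\,d(p)}{MN}}.\tag{22}$$

For the second supremum, take $V$ independent of the sample. Let $\mathsf P^Y$ be the law of $Y$ and $\mathsf P^Y_M$ the empirical measure of the market paths. Then
$$\bar G(\varphi)-G(\varphi)=\mathbb E_V\,(\mathsf P^Y_M-\mathsf P^Y)\big[y\mapsto\bar\ell(\varphi(X(y),y_i),X(y),y)\big].$$
Replace $\varphi(X(y),y_i)$ by $\tilde\varphi_V(\chi(y),y_i)$. By Proposition 2, the right-hand side changes by at most
$$L_2\Big(2\delta+(\mathsf P^Y_M+\mathsf P^Y)\big(\Lambda\notin[1/A,A]^r\big)\Big).$$
This bound does not depend on $\varphi$, and its mean is at most $4L_2\delta$. Moving the supremum inside $\mathbb E_V$ yields
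$$\mathbb E\sup|\bar G-G|\le4L_2\delta+\mathbb E_V\,\mathbb E\sup_{\tilde\varphi\in\mathcal{NN}_{p^\star+q}}\Big|(\mathsf P^Y_M-\mathsf P^Y)\big[y\mapsto\bar\ell(\tilde\varphi(\chi(y),y_i),X(y),y)\big]\Big|.$$
For fixed $V$, the function $e(t,y)=\bar\ell(t,X(y),y)$ is deterministic, vanishes at $t=0$, and is $L_2$-Lipschitz in $t$. Lemma 3(a) and (5) bound the last term by $CL_2\sqrt{\kappa\,d(p^\star)/M}$. This proves (9).

If $L(\xi)\le L_1$, then (22) also holds conditionally on the market paths. The first supremum has bounded differences $2L_1/(MN)$ in the inner observations. The second has bounded differences $2L_2/M$ in the market paths. Applying McDiarmid's inequality to each gives the last claim. ∎

### A.4 Proof of Theorem 2

Let $\mathsf P$ be the law of $(X,Y,\xi)$. Let $\hat{\mathsf P}$ be the empirical measure of the $MN$ observations, and $\bar{\mathsf P}$ its conditional mean given the market paths. Put
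$$e(t)=(t-\xi)^2-(\Pi-\xi)^2,\qquad e'(t)=e(t)-e(t)^2/20,$$
and write $e_\varphi,e'_\varphi$ for their values at $t=\varphi(X,Y_i)$.

We have $|e|\le1$ and $|e'|\le1.05|e|$, and both functions are $3$-Lipschitz on $[0,1]$. Moreover, $\mathsf Pe_\varphi=\|\varphi-\Pi\|_2^2$ and $\mathsf Pe_\varphi^2\le4\mathsf Pe_\varphi$. It follows that
$$\begin{aligned}\tfrac12\mathsf Pe_\varphi-\hat{\mathsf P}e_\varphi&\le(\mathsf P-\hat{\mathsf P})e_\varphi-\tfrac18\mathsf Pe_\varphi^2\\&\le\Big[(\bar{\mathsf P}-\hat{\mathsf P})e_\varphi-\tfrac1{20}\bar{\mathsf P}e_\varphi^2\Big]+\Big[(\mathsf P-\bar{\mathsf P})e'_\varphi-\tfrac1{20}\mathsf P(e'_\varphi)^2\Big].\end{aligned}\tag{23}$$
The second step uses $\frac1{20}(e')^2\le(\frac18-\frac1{20})e^2$.

Conditionally on the market paths, Lemma 3(b) and (5) bound the expected supremum of the first bracket by $C\psi(\kappa\,d(p)/(MN))$.

For the second bracket, let $F(t,x,y)=\mathbb E[e'(t)\mid X=x,Y=y]$ and $F_{\varphi,V}(y)=F(\varphi(X(y),y_i),X(y),y)$. By Jensen's inequality, the bracket is at most
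$$\mathbb E_V\Big[(\mathsf P^Y-\mathsf P_M^Y)F_{\varphi,V}-\tfrac1{20}\mathsf P^YF_{\varphi,V}^2\Big].$$
Both $F$ and $F^2$ are $C$-Lipschitz in $t$. As in Section A.3, we may replace $\varphi$ by $\tilde\varphi_V$, at a cost that is uniform in $\varphi$ and has mean at most $C\delta$. We then move the supremum inside $\mathbb E_V$ and apply Lemma 3(b) for fixed $V$. The expected supremum of the second bracket is therefore at most $C\psi(\kappa\,d(p^\star)/M)+C\delta$.

Finally, $\hat{\mathsf P}e_{\hat\varphi}\le\hat{\mathsf P}e_\varphi+\epsilon_0$ for every $\varphi\in\mathcal{NN}_{p+q}$. Hence
$$\mathbb E\,\hat{\mathsf P}e_{\hat\varphi}\le\inf_{\mathcal{NN}_{p+q}}\|\varphi-\Pi\|_2^2+\epsilon_0.$$
Evaluating (23) at $\hat\varphi$ and taking expectations completes the proof. ∎
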